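# Bridging Trace-Norm Regularization and Meta-Learning: Towards Subspace Recovery from Few Samples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace-norm regularization is the standard convex method for learning a subspace shared by many regression tasks. Boursier, Konobeev and Flammarion (2022) asked whether it recovers this subspace when the number of tasks $T$ grows and the number of samples per task $m$ stays fixed. We settle the question by viewing the estimator as a meta-learner. For Gaussian features the answer is yes, even for $m=1$. Once $m$ exceeds a multiple of the rank, the rate is minimax optimal, with no logarithmic factor. For general isotropic sub-Gaussian features the answer is no, for every $m$. We also find the sharp threshold for exact recovery from noiseless data.

## 1 Introduction

Multi-task learning (MTL) fits related tasks jointly so that they can share a representation. For linear regression, the classical method penalizes the trace norm of the matrix of task parameters (Argyriou et al., 2008). Meta-learning asks more of the representation: it should also serve tasks that were not seen in training. This requires the shared subspace itself to be accurate.

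The two goals separate when data are scarce. With $m$ noisy samples per task, no task parameter can be estimated consistently, although the subspace may be. Boursier et al. (2022) bound the subspace error of the trace-norm estimator through its parameter error. For rank $r$ and dimension $d$, their bound on the squared sine of the angle contains a term of order $r^2d/m^2$, however large $T$ is. Their simulations suggest that the angle vanishes. They leave the proof open (their Section 5), hoping for an optimal meta-learning bound with no further condition on $m$ or on the features.

> *Does the trace-norm estimator recover the shared subspace from many tasks with a bounded number of samples each?*

Our starting point is an idea of Wang, Zhao and Li (2021): training a multi-head network jointly has the same formulation as meta-learning with a regularized inner loop on the head. They use it to replace meta-learning by the cheaper MTL. We use it in the opposite direction, as a tool of analysis. Minimizing out the $T$ heads leaves an average over independent tasks, with one matrix parameter whose size does not grow with $T$.

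Our contributions are as follows.

- *Consistency for every $m$.* With Gaussian features and a penalty that is not too large, the subspace error is $O_P(T^{-1/2})$, even when $m<r$ (Theorem 1).
- *Failure without symmetry.* For every $m$, some bounded isotropic features make the estimator converge to a wrong subspace (Theorem 2).
- *The optimal rate.* For $m\gtrsim(1+\sigma^2)r$, noise level $\sigma$ and enough well-spread tasks, the error is $O(\sigma r\sqrt{d/(mT)})$ (Theorem 3).
- *A sharp noiseless threshold.* Exact recovery sets in at $m=2r+1-r(r+1)/d$ (Theorem 4).

## 2 Related Work

**Multi-Task Learning.** Rohde and Tsybakov (2011) analyze the trace-norm estimator for $m\gtrsim d$. The closest work is Boursier et al. (2022), which allows small $m$. Subspace guarantees exist for other estimators:

- spectral methods (Tripuraneni et al., 2021; Duchi et al., 2022; Niu et al., 2024; Cai et al., 2026);
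- alternating minimization, with $m$ growing with $\log T$ (Thekumparampil et al., 2021).

Ding et al. (2026) study a first-order method for the factorized problem. To our knowledge, no earlier bound for the trace-norm estimator vanishes with $T$ at fixed $m<d$.

**Meta-Learning.** The variational form of the trace norm used below is due to Argyriou et al. (2008). Maurer (2009) and Denevi et al. (2019) prove transfer-risk bounds for related objectives, which do not identify the learned subspace. Bai et al. (2021) and Saunshi et al. (2021) show, in other models, that meta-learning without a query-support split can be biased or can favor high rank. Inconsistency caused by fitting one nuisance parameter per group goes back to Neyman and Scott (1948).

Our finite-sample proof also borrows the oracle comparison of Wainwright (2009) and the small-ball method of Mendelson (2015).

## 3 Preliminaries

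We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The matrix with columns $a_t$ is $[a_t]$, and $M_t$ is column $t$ of $M$.

### 3.1 Data Model

Task $t\in\{1,\dots,T\}$ provides $X_t\in\mathbb R^{m\times d}$ and $y_t=X_t\theta_t+\xi_t$. The rows of the $X_t$ are i.i.d. from a centered isotropic law $P$. The noise entries are i.i.d., centered and $\sigma$-sub-Gaussian with variance $\sigma^2\ge0$, for example Gaussian or $\pm\sigma$. Features, noise and parameters are independent.

The columns of $M^*=[\theta_t]$ span a subspace of dimension $r$, where $1\le r<d$. Let $U$ and $U_\perp$ be orthonormal bases of this subspace and its complement.

### 3.2 Multi-Task Learning with the Trace Norm

For $\lambda>0$, let $\hat M$ be any minimizer of
$$\mathcal L_{\rm MTL}(M)=\tfrac12\sum_t\|y_t-X_tM_t\|^2+\lambda\|M\|_*.\tag{1}$$
Boursier et al. add a constraint on the column norms for their analysis and note that it is not needed in practice. We study the unconstrained estimator.

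Let $\hat U$ hold the top $r$ left singular vectors of $\hat M$. The error $\operatorname{dist}(\hat U,U)=\|U_\perp^\top\hat U\|_F$ is the Euclidean norm of the sines of the principal angles.

### 3.3 The Many-Task Limit

In the *many-task limit*, $T\to\infty$ with $m,d,r,\sigma,P$ fixed, under the following conditions.

- $P$ has a density and moments of all orders.
- The $\theta_t$ are i.i.d. and bounded. The matrix $\Sigma=\mathbb E\theta\theta^\top$ has eigenvalues $s_1\ge\dots\ge s_r>0=s_{r+1}=\dots=s_d$.
- $\lambda^2/T=\gamma^2+O(T^{-1/2})$ for some $\gamma>0$.

The tuning of Boursier et al. has this form, with $\gamma\asymp\sigma\sqrt m$.

## 4 Theoretical Analysis

We first rewrite (1) as a meta-learning problem. We then study its limit, and finally its finite-sample error. Full proofs are in Appendix B.

### 4.1 The Estimator from an Optimization Perspective

For a task $(X,y)$ and a matrix $D\succeq0$, put
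$$K=I+XDX^\top,\qquad \ell(D)=y^\top K^{-1}y,\qquad Y(D)=X^\top K^{-1}y.$$

**Lemma 1 (MTL as a Meta-Learner).** *The matrix $\hat D=(\hat M\hat M^\top)^{1/2}/\lambda$ minimizes*
$$\mathcal L_T(D)=\frac1T\sum_t\ell_t(D)+\frac{\lambda^2}T\operatorname{tr}D$$
*over $D\succeq0$, and $\hat M_t=\hat DY_t(\hat D)$.*

*Proof.* The quantity $2\lambda\|M\|_*$ is the minimum of $\lambda^2\|B\|_F^2+\|W\|_F^2$ over factorizations $M=BW$ with $B\in\mathbb R^{d\times d}$. It is attained with $BB^\top=(MM^\top)^{1/2}/\lambda$. Hence (1) is equivalent to
$$\min_B\ \lambda^2\|B\|_F^2+\sum_t\min_{w_t}\big(\|y_t-X_tBw_t\|^2+\|w_t\|^2\big).$$
With $D=BB^\top$, the inner minimum is $\ell_t(D)$, and its minimizer satisfies $Bw_t=DY_t(D)$. ∎

**Remark.** This is the bi-level objective of Wang et al. (2021) with a linear body and weight decay. The columns of $\hat U$ are the top $r$ eigenvectors of $\hat D$.

### 4.2 Subspace Recovery from an Asymptotic Perspective

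**Lemma 2 (Limit of the Estimator).** *In the many-task limit, $\mathcal L(D)=\mathbb E\ell(D)+\gamma^2\operatorname{tr}D$ has a unique minimizer $D^*\succeq0$, and $\|\hat D-D^*\|_F=O_P(T^{-1/2})$. The matrix $\Psi=\mathbb E\,Y(D^*)Y(D^*)^\top$ satisfies*
$$\Psi\preceq\gamma^2I,\qquad \Psi D^*=\gamma^2D^*.\tag{2}$$

The open problem thus becomes a question about the eigenvectors of one deterministic matrix.

**Theorem 1 (Consistency).** *Let $P=\mathcal N(0,I_d)$. For every $m\ge1$, $\sigma$ and $\Sigma$ there is $\gamma_0>0$ such that, in the many-task limit with $\gamma<\gamma_0$,*
$$\operatorname{dist}(\hat U,U)=O_P(T^{-1/2}).$$
*If $m\ge r$, one can take $\gamma_0=(m-r+1)\sqrt{s_r}$.*

**Remark.** Some bound on $\gamma$ is necessary, because a large penalty gives $\hat M=0$.

*Proof Sketch.* By symmetry, $D^*$ has the eigenvectors of $\Sigma$. An exchange argument orders its eigenvalues, and (2) rules out a tie at position $r$.

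**Theorem 2 (Inconsistency).** *Let $d=2$ and $r=1$. Fix any $m\ge1$, $\sigma\ge0$, $s_1>0$ and $0<\gamma^2<s_1m(m+1)+\sigma^2m$. There is a bounded, centered, isotropic, $1$-sub-Gaussian law $P$ for which, in the many-task limit, $\operatorname{dist}(\hat U,U)$ converges in probability to a positive constant.*

**Remark.** Above this range of $\gamma$, features uniform on a disc already give $\hat M=0$ with probability tending to one. With noise $\pm\sigma$, Lemmas 1 and 2 bound the columns of $\hat M$. The theorem therefore also covers the constrained estimator of Boursier et al. when its radius is large enough.

For $m\ge2$ the failure is due to the estimator, since the average of $y_{t1}y_{t2}x_{t1}x_{t2}^\top$ over tasks converges to $\Sigma$.

*Proof Sketch.* We perturb the uniform law on a disc while preserving its first two moments. To first order, the perturbation creates an off-diagonal entry in $\Psi$, which (2) forbids at the correct subspace.

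### 4.3 Subspace Recovery from a Sample-Size Perspective

Now let $M^*=UA_*V^\top$ be the singular value decomposition of a deterministic rank-$r$ matrix, with smallest nonzero singular value $\sigma_{\min}$. Let $v_t$ be the rows of $V$, and let $\mu=(T/r)\max_t\|v_t\|^2\ge1$.

**Theorem 3 (Optimal Rate).** *For every $\epsilon\in(0,1)$ there are constants $C_0,C_1$ with the following property. Let $P=\mathcal N(0,I_d)$ and suppose that*
$$m\ge C_0\mu r,\qquad T^{1-\epsilon}\ge C_0\mu r(d+r^2),\qquad C_0\sigma\sqrt{mT}\le\lambda\le\frac{m\sigma_{\min}}{C_0}.$$
*Then, with probability at least $0.99$,*
$$\operatorname{dist}(\hat U,U)\le C_1\frac{\lambda}{m\sigma_{\min}}\sqrt{\frac{rd}T}.$$

**Remark.** Suppose the $\theta_t$ are bounded and all nonzero singular values of $M^*$ are of order $\sqrt{T/r}$. Then $\mu=O(1)$, and $\lambda=C_0\sigma\sqrt{mT}$ is admissible once $m\gtrsim(1+\sigma^2)r$. The bound becomes $O(\sigma r\sqrt{d/(mT)})$. For $r\le d/2$, this matches the minimax lower bound of Tripuraneni et al. (2021), in the Frobenius form given by Thekumparampil et al. (2021).

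*Proof Sketch.* We compare $\hat M$ with the solution of (1) restricted to the true subspace. All heads of this oracle are ridge solutions for a single $r\times r$ matrix, so uniform convergence over tasks controls them. The oracle's residuals are independent of the features outside the subspace. To first order, only about $rd$ Gaussian coordinates of the gradient can therefore rotate it.

**Corollary 1 (Adaptation to a Test Task).** *Let $\theta$ lie in the span of $U$. Fit $\hat\theta$ by least squares in the span of $\hat U$, using $m'\ge r+2$ fresh samples with Gaussian features. Then*
$$\mathbb E\big[\|\hat\theta-\theta\|^2\mid\hat U\big]\le\frac{r\sigma^2+(m'-1)\|\theta\|^2\operatorname{dist}(\hat U,U)^2}{m'-r-1}.$$

*Proof.* Let $b\le\|\theta\|\operatorname{dist}(\hat U,U)$ be the norm of the part of $\theta$ orthogonal to $\hat U$. This part acts as independent noise of variance $b^2$. The inverse Wishart mean gives the risk $b^2+r(\sigma^2+b^2)/(m'-r-1)$. ∎

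Under Theorem 1, the test risk therefore converges to that of least squares with $U$ known.

**Theorem 4 (Exact Recovery).** *Let $P=\mathcal N(0,I_d)$, $\sigma=0$ and $r\le m<d$, with tasks as in Section 3.3. Minimize $\|M\|_*$ subject to $X_tM_t=y_t$ for all $t$, and put*
$$m_*=2r+1-r(r+1)/d.$$
*If $m>m_*$, then $M^*$ is the unique solution with probability tending to one. If $m<m_*$, it is a solution with probability tending to zero.*

**Remark.** For $d>r(r+1)$, the method needs exactly $2r+1$ samples per task.

## 5 Conclusion

Viewing multi-task training as meta-learning determines the subspace to which the trace-norm estimator converges. The subspace is correct for Gaussian features at any sample size per task. It can be wrong for other isotropic features.

Three limits remain. For $m<C_0\mu r$, we have not determined how the rate depends on $d$ and $r$. Theorem 3 is optimal for the Frobenius distance but may lose a factor $\sqrt r$ for the largest angle alone. The law in Theorem 2 depends on $\gamma$.

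## Overview of the Appendix

Appendix A collects standard tools. Appendix B proves Lemma 2 and the four theorems.

## A Standard Tools

We use symmetrization, the contraction principle, the Davis–Kahan theorem and the following facts (Halko et al., 2011, Section 10; Vershynin, 2018).

**(F1)** Suppose $\Xi$ has independent columns $\mathcal N(0,\omega_t^2I_k)$. Then $\mathbb E\|\Xi\|\le\|\omega\|_2+\sqrt k\|\omega\|_\infty$. The norm exceeds this bound by $x\|\omega\|_\infty$ with probability at most $e^{-x^2/2}$.

**(F2)** Let $S\in\mathbb R^{m\times r}$ be standard Gaussian and $G=S^\top S/m$. For each $p$ there is $C_p$ such that $m\ge C_pr$ implies $\mathbb E(\|G\|+\|G^{-1}\|)^p\le C_p$ and $\mathbb E\|G-I\|^2\le Cr/m$.

**(F3)** Suppose $\mathcal V\subset\mathbb R^T$ is an $L$-Lipschitz image of a subset of the unit ball of a $k$-dimensional normed space. For independent random signs $\varepsilon$, Dudley's inequality gives $\mathbb E\sup_{f\in\mathcal V}\langle\varepsilon,f\rangle\le CL\sqrt k$.

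## B Proofs

### B.1 Proof of Lemma 2

For $D\succeq0$ and $D+\Delta\succeq0$, the resolvent identity gives
$$\ell(D+\Delta)=\ell(D)-Y^\top\Delta Y+\big\|(K+X\Delta X^\top)^{-1/2}X\Delta Y\big\|^2,\tag{3}$$
with $K,Y$ evaluated at $D$. Thus $\ell$ is convex with gradient $-YY^\top$. The function $\mathcal L$ is continuous and coercive, so it has a minimizer $D^*$. Its optimality conditions are (2).

Take $D=D^*$ and $\|\Delta\|_F\le1$. The last term of (3) is at least
$$\mathcal Q(\Delta)=\frac{\|X\Delta Y\|^2}{1+(1+\|D^*\|)\|X\|^2}.$$
The quadratic form $\mathbb E\mathcal Q$ is positive definite on symmetric matrices. Indeed, suppose it vanishes at $\Delta$. Then for some $\theta\ne0$, the analytic map $X\mapsto X\Delta X^\top K^{-1}X\theta$ vanishes on a set of positive measure, hence everywhere. Taking $X$ with a single nonzero row $x$ gives $(x^\top\Delta x)(x^\top\theta)=0$ for all $x$, so $\Delta=0$. Together with convexity, this makes $D^*$ unique.

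By the law of large numbers, there is $c>0$ such that $T^{-1}\sum_t\mathcal Q_t(\Delta)\ge c\|\Delta\|_F^2$ for all $\Delta$, with probability tending to one. Put $g_T=\|\nabla\mathcal L_T(D^*)-\nabla\mathcal L(D^*)\|_F=O_P(T^{-1/2})$. Since $\langle\nabla\mathcal L(D^*),\Delta\rangle\ge0$ for feasible $\Delta$,
$$\mathcal L_T(D^*+\Delta)-\mathcal L_T(D^*)\ge c\|\Delta\|_F^2-g_T\|\Delta\|_F\qquad(\|\Delta\|_F\le1).$$
When $g_T<c$, convexity gives $\|\hat D-D^*\|_F\le g_T/c$. ∎

### B.2 Proof of Theorem 1

Work in an eigenbasis of $\Sigma$. In this subsection $x_1,\dots,x_d$ are the columns of $X$, and $\Phi_{ij}=x_i^\top K^{-1}x_j$.

**Lemma 3.** *If $P$ is rotation invariant, then $D^*=\operatorname{diag}(a)$ with $a_1\ge\dots\ge a_d$. If $a_r>0$, then $a_r>a_{r+1}$.*

*Proof.* We have
$$\mathcal L(D)=\mathbb E\operatorname{tr}\big[K^{-1}(X\Sigma X^\top+\sigma^2I)\big]+\gamma^2\operatorname{tr}D.$$
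This is invariant under conjugation of $D$ by diagonal sign matrices. By uniqueness, $D^*$ is diagonal.

On diagonal matrices, $\Lambda(a)=\mathbb E\log\det K$ is symmetric and concave, with $\partial_i\Lambda=\mathbb E\Phi_{ii}$. Hence $a_i<a_j$ implies $\partial_i\Lambda\ge\partial_j\Lambda$. Moreover, $\mathcal L$ equals $\sum_is_i\partial_i\Lambda$ plus a symmetric function of $a$. If $i<j$ and $a_i<a_j$, exchanging $a_i$ and $a_j$ changes $\mathcal L$ by
$$(s_i-s_j)(\partial_j\Lambda-\partial_i\Lambda)\le0.$$
This contradicts uniqueness.

Now suppose $a_r=a_{r+1}>0$. By (2), $\Psi_{rr}=\Psi_{r+1,r+1}$. On the other hand,
$$\Psi_{ii}=\sum_js_j\mathbb E\Phi_{ij}^2+\sigma^2\mathbb E\|K^{-1}x_i\|^2.\tag{4}$$
Exchanging $x_r$ and $x_{r+1}$ preserves both $K$ and the law of $X$. Using $\Phi_{r,r+1}^2\le\Phi_{rr}\Phi_{r+1,r+1}$, we get
$$\Psi_{rr}-\Psi_{r+1,r+1}=s_r\mathbb E\big[\Phi_{rr}^2-\Phi_{r,r+1}^2\big]\ge\tfrac{s_r}2\,\mathbb E(\Phi_{rr}-\Phi_{r+1,r+1})^2.$$
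The last integrand is a nonzero analytic function of $X$, so its mean is positive. This is a contradiction. ∎

By Lemmas 2 and 3 and the Davis–Kahan theorem, it remains to show that $a_r>0$.

**Case I: $m\ge r$.** If $a_r=0$, then $K$ is independent of $x_r$ and has eigenvalue $1$ with multiplicity at least $m-r+1$. By (2) and (4),
$$\gamma^2\ge s_r(\mathbb E\Phi_{rr})^2\ge s_r(m-r+1)^2.$$

**Case II: $m<r$.** Suppose $a_r=0$ along a sequence $\gamma_n\downarrow0$. The matrix $\gamma D^*$ minimizes
$$\mathcal L^\gamma(D)=\mathbb E\operatorname{tr}\big[(\gamma I+XDX^\top)^{-1}(X\Sigma X^\top+\sigma^2I)\big]+\operatorname{tr}D.$$
As $\gamma\downarrow0$, these functions increase to a limit $\mathcal L^0$. Since $d\ge m+2$, we have $\mathcal L^0(I)<\infty$. The minimizers $D_n$ are therefore bounded, and a subsequence converges to some $D^0$. For each fixed $\gamma>0$,
$$\mathcal L^\gamma(D^0)\le\liminf_n\mathcal L^{\gamma_n}(D_n)\le\inf\mathcal L^0.$$
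So $D^0$ minimizes $\mathcal L^0$. It has the form $\operatorname{diag}(A,0)$, with $A\succ0$ of size $k<r$.

Let $Z$ consist of the first $k$ columns of $X$. Put $\Omega=ZZ^\top$, $\Sigma_k=\operatorname{diag}(s_1,\dots,s_k)$ and $\varsigma=\sigma^2+\sum_{j>k}s_j>0$. Integrating out the other columns gives
$$\mathcal L^0(D^0)=\mathbb E\operatorname{tr}\big[(ZAZ^\top)^{-1}(Z\Sigma_kZ^\top+\varsigma I)\big]+\operatorname{tr}A.$$
This is finite only if $k\ge m+2$. In that case $\mathbb E\Omega^{-1}=\omega I$ with $\omega=1/(k-m-1)$. Let
$$F=(ZAZ^\top)^{-1}(Z\Sigma_kZ^\top+\varsigma I)(ZAZ^\top)^{-1}.$$
Stationarity along $A+tI$ gives $\mathbb E\operatorname{tr}(\Omega F)=k$. Increasing the last diagonal entry of $D^0$ cannot lower $\mathcal L^0$, which gives $\mathbb E\operatorname{tr}F\le1$. In both cases, convexity lets the derivative pass through the expectation.

Write $Z=\Omega^{1/2}O$, where $O$ is independent of $\Omega$, and put $R=(OAO^\top)^{-1}$. Then
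$$\begin{aligned}
\operatorname{tr}(\Omega F)&=\operatorname{tr}(RO\Sigma_kO^\top R)+\varsigma\operatorname{tr}(R^2\Omega^{-1}),\\
\operatorname{tr}F&=\operatorname{tr}(\Omega^{-1}RO\Sigma_kO^\top R)+\varsigma\|R^{1/2}\Omega^{-1}R^{1/2}\|_F^2.
\end{aligned}$$
Jensen's inequality in $\Omega^{-1}$ yields $\mathbb E\operatorname{tr}F\ge\omega\,\mathbb E\operatorname{tr}(\Omega F)=\omega k>1$. This is a contradiction. ∎

### B.3 Proof of Theorem 2

Take $\Sigma=\operatorname{diag}(s,0)$ with $s=s_1$. Let $P_0$ be uniform on the disc of radius $2$. It is isotropic, and its one-dimensional marginals are standard semicircle laws.

Under $P_0$, the first diagonal entry of $\mathbb E\,Y(0)Y(0)^\top$ is $sm(m+1)+\sigma^2m>\gamma^2$. So $D=0$ violates (2). By Lemma 3, the limit under $P_0$ is $D_0=\operatorname{diag}(a,b)$ with $a>b\ge0$.

**The influence of one sample.** Let $G=X^\top X$, so that $Y=(I+GD)^{-1}X^\top y$. For any diagonal $D=\operatorname{diag}(a,b)\succeq0$, inverting this $2\times2$ matrix gives
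$$\psi_D(G):=\mathbb E[Y_1Y_2\mid X]=G_{12}\,\frac{s(G_{11}+b\det G)+\sigma^2(1-ab\det G)}{(1+aG_{11}+bG_{22}+ab\det G)^2}.$$
For $x\in\mathbb R^2$, define $h(x)=\mathbb E\psi_{D_0}(xx^\top+G')$, where $G'$ is the Gram matrix of $m-1$ rows drawn from $P_0$. The function $h$ is odd in each coordinate. It is real analytic on $\mathbb R^2$, because $G'$ is bounded and the denominator is at least one.

We claim that $h$ is not a multiple of $x_1x_2$ on the disc. For $x=t(1,z)$, we have $\det G=\det G'+t^2(1+z^2)\Gamma$, where $\Gamma$ has the law of $G'_{11}$. Dominated convergence gives
$$h_\infty(z):=\lim_{t\to\infty}h(t,tz)=z\,\mathbb E\frac{s+b(s-\sigma^2a)(1+z^2)\Gamma}{\big(a+bz^2+ab(1+z^2)\Gamma\big)^2}.$$
If $m=1$ or $b(s-\sigma^2a)\ge0$, this is positive for $z>0$. Otherwise,
$$\lim_{z\to\infty}z\,h_\infty(z)=\frac{s-\sigma^2a}b\,\mathbb E\frac\Gamma{(1+a\Gamma)^2}<0.$$
In both cases $h$ has a finite nonzero limit along some ray. No multiple of $x_1x_2$ has one, so the claim follows by analyticity.

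**The feature law.** Let $\chi$ be the residual of $h$ after projection onto $x_1x_2$ in $L^2(P_0)$, rescaled so that $|\chi|\le1$ on the disc. It is odd in each coordinate, and
$$\mathbb E_0[\chi\,x_1x_2]=0,\qquad\mathbb E_0[\chi h]>0.$$
For $0<\eta\le1/2$, let $P_\eta$ have density $1+\eta\chi$ with respect to $P_0$. This law is centrally symmetric and isotropic. For $k\ge2$, the $2k$-th moment of each marginal is at most $(1+\eta)2^k/(k+1)!\le1$ times the Gaussian one. So $P_\eta$ is $1$-sub-Gaussian.

**The limit is tilted.** Let $D_\eta$ be the limit under $P_\eta$. As $\eta\to0$, the objectives converge locally uniformly and their minimizers stay bounded. Uniqueness gives $D_\eta\to D_0$. For small $\eta$, the top eigenvalue of $D_\eta$ is therefore simple and positive.

Suppose its eigenvector is the first coordinate vector along a sequence $\eta\to0$. Then $D_\eta$ is diagonal, and (2) gives $\mathbb E_\eta\psi_{D_\eta}(G)=0$. Expanding the product density of the $m$ rows, with $x$ the first row,
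$$0=\mathbb E_0\psi_{D_\eta}(G)+m\eta\,\mathbb E_0\big[\chi(x)\psi_{D_\eta}(G)\big]+O(\eta^2).$$
The first term vanishes by symmetry. Dividing by $\eta$ and taking the limit gives $\mathbb E_0[\chi h]=0$, a contradiction.

Thus the top eigenvector of $D_\eta$ is wrong for all small $\eta>0$. By Lemma 2, $\hat U$ converges to it up to sign. ∎

### B.4 Curvature Outside the Subspace

From now on $P$ is Gaussian. Put $S_t=X_tU$ and $Z_t=X_tU_\perp$, and let $\mathcal F$ be generated by all $(S_t,\xi_t,\theta_t)$. The $Z_t$ are independent of $\mathcal F$.

Let $Q=[q_t]\in\mathbb R^{r\times T}$ be $\mathcal F$-measurable with orthonormal rows, and put $\tau=\max_t\|q_t\|$. For a matrix $H=UW+U_\perp N$, write
$$N_1=NQ^\top,\qquad N_2=N(I-Q^\top Q),\qquad N=N_1Q+N_2.$$
If $\|J\|\le1$, then $UQ+U_\perp J(I-Q^\top Q)$ has operator norm at most one. Duality therefore gives
$$\|UW+U_\perp N\|_*\ge\langle Q,W\rangle+\|N_2\|_*.\tag{5}$$

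**Lemma 4.** *Let $m>r$ and $\delta>0$. Given $\mathcal F$, the following holds except with probability $C\tau(\sqrt{rd}+\delta\sqrt{d+T})/\sqrt{m-r}$. Every $H$ with $\|N_2\|_*\le\delta\|N_1\|_F$ satisfies*
$$\sum_t\|X_tH_t\|^2\ge\frac{m-r}{10}\|N_1\|_F^2.$$

*Proof.* Normalize $\|N_1\|_F=1$. Projecting off the range of $S_t$ gives
$$\|X_tH_t\|^2\ge\sum_{i=1}^{m-r}\langle g_{ti},N_t\rangle^2,$$
where $N_t$ denotes column $t$ of $N$ and the $g_{ti}$ are independent standard Gaussian vectors given $\mathcal F$.

Let $\phi(x)=\min(x^2,\tau|x|)$. This function is $2\tau$-Lipschitz, and $\phi(x)\ge|x|b-b^2/4$ for $0\le b\le\tau$. Take $b_t=\|NQ^\top q_t\|\le\tau$. Then $\sum_tb_t^2=1$ and $\sum_t\|N_t\|b_t\ge\langle N,NQ^\top Q\rangle=1$. Hence $\sum_t\phi(\|N_t\|)\ge3/4$.

A standard Gaussian exceeds $1$ in absolute value with probability above $0.3$. So $\sum_{t,i}\phi(\langle g_{ti},N_t\rangle)$ has mean at least $0.225(m-r)$.

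Let $\Gamma$ be a standard Gaussian matrix. By symmetrization and contraction, the expected largest deviation of this sum over admissible $N$ is at most
$$C\tau\sqrt{m-r}\,\big(\mathbb E\|\Gamma Q^\top\|_F+\delta\,\mathbb E\|\Gamma\|\big)\le C\tau\sqrt{m-r}\,\big(\sqrt{rd}+\delta\sqrt{d+T}\big).$$
Markov's inequality completes the proof. ∎

### B.5 Proof of Theorem 3

Constants $C$ may depend on $\epsilon$ but not on $C_0$, which is chosen last. We discard at most ten events, each of probability at most $0.001$. Put
$$\beta=\lambda/m,\qquad\delta=\sqrt{rd/T},\qquad p_t=\|v_t\|^2+r/T,\qquad G_t=S_t^\top S_t/m.$$
Then $\sum_tp_t=2r$ and $p_t\le2\mu r/T$. Define
$$\kappa_t=2+\|G_t\|+\|G_t^{-1}\|+\frac{\|\xi_t\|}{\sigma\sqrt m}+\frac{\|S_t^\top\xi_t\|}{\sigma\sqrt{mr}},\qquad\bar\kappa=\max_t\kappa_t,$$
omitting the last two terms if $\sigma=0$. By (F2) and sub-Gaussianity, $\mathbb E\kappa_t^{18/\epsilon}\le C$. Hence $\mathbb E\bar\kappa^9\le CT^{\epsilon/2}$. By Markov's inequality we may assume
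$$\bar\kappa^9\le CT^{\epsilon/2},\qquad\sum_t\kappa_t^9\le CT,\qquad\sum_t\kappa_t^{17}p_t\le Cr.\tag{6}$$

**Step 1: the oracle as a meta-learner.** Let $\tilde W=[\tilde w_t]$ minimize $\mathcal L_{\rm MTL}(UW)$. Put
$$e_t=y_t-S_t\tilde w_t,\qquad q_t=S_t^\top e_t/\lambda,\qquad A=(\tilde W\tilde W^\top)^{1/2}.$$
All of these are $\mathcal F$-measurable. By optimality, $Q=[q_t]$ is a subgradient of the trace norm at $\tilde W$. Thus $\|Q\|\le1$ and $\tilde W=AQ$.

Substituting $\tilde w_t=Aq_t$ into the definition of $q_t$ gives the inner-loop equation
$$(A+\beta G_t^{-1})q_t=A_*v_t+\beta z_t,\qquad z_t=G_t^{-1}S_t^\top\xi_t/\lambda.$$
Here $\|z_t\|\le\kappa_t^2\sqrt{r/T}$. With $R=\beta(A+\beta I)^{-1}$, $J=(A+\beta I)^{-1}A_*$ and $E_t=G_t^{-1}-I$, the equation reads
$$q_t=F_t(R)(Jv_t+Rz_t),\qquad F_t(R)=(I+RE_t)^{-1}.\tag{7}$$

For any $0\prec R\preceq I$, we have $F_t(R)=I-(R^{-1}+E_t)^{-1}E_t$ and $R^{-1}+E_t\succeq G_t^{-1}$. Hence $\|F_t(R)-I\|\le\|G_t\|\|E_t\|$. This has three consequences:

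- $\|F_t(R)\|\le\kappa_t^2$.
- $F_t$ is $\kappa_t^5$-Lipschitz, by the resolvent identity.
- $\|\mathbb EF_t(R)-I\|\le C\sqrt{r/m}\le1/4$, by (F2).

For deterministic $0\prec R\preceq I$, $\|J\|\le1$ and $c\in[0,1]$, define
$$\Gamma(R,J,c)=\sum_tF_t(R)(Jv_t+cRz_t)v_t^\top.$$
Since $\mathbb E[z_t\mid S_t]=0$ and $\sum_tv_tv_t^\top=I$, its mean is $\mathbb EF_1(R)\,J$.

For unit vectors $u,u'$, consider the vector in $\mathbb R^T$ formed by the summands of $u^\top\Gamma u'$. Because $\sum_t(v_t^\top w)^2=\|w\|^2$ for all $w$, this vector is $C\bar\kappa^7\sqrt{\mu r/T}$-Lipschitz in $(R,J,c,u,u')$. We measure these parameters by the maximum of their operator norms, and they have dimension at most $5r^2$. Symmetrization and (F3) give
$$\mathbb E\sup\|\Gamma-\mathbb E\Gamma\|\le C\sqrt{\mu r^3/T^{1-\epsilon}}\le C/\sqrt{C_0}.$$
We may therefore assume that the supremum is at most $1/4$.

Return to the oracle's $R$ and $J$, and let $n=\max(1,\|J\|)$. By (7), $QV=n\,\Gamma(R,J/n,1/n)$. Hence
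$$1\ge\|QV\|\ge\tfrac34\|J\|-\tfrac n4,$$
which forces $\|J\|\le2$. It follows that $A+\beta I\succeq(\sigma_{\min}/2)I$, and so
$$A\succeq\tfrac13\sigma_{\min}I,\qquad QQ^\top=I,\qquad\|q_t\|\le3\kappa_t^4\sqrt{p_t},\qquad\tau^2d\le C/C_0.\tag{8}$$

**Step 2: the gradient outside the subspace.** The part of $e_t$ orthogonal to the range of $S_t$ equals that of $\xi_t$. The other part has squared norm $\lambda^2q_t^\top G_t^{-1}q_t/m$. By (8) and the hypotheses,
$$\omega_t^2:=\frac{\|e_t\|^2}{\lambda^2}\le\frac{\kappa_t^2\sigma^2m}{\lambda^2}+\frac{9\kappa_t^9p_t}m\le\frac{C\kappa_t^9}{C_0T}.$$
Given $\mathcal F$, the matrix $\Xi=[Z_t^\top e_t]/\lambda$ has independent columns $\mathcal N(0,\omega_t^2I)$. By (F1), (6) and (8),
$$\mathbb E\big[\|\Xi\|\mid\mathcal F\big]\le\frac C{\sqrt{C_0}},\qquad\mathbb E\big[\|\Xi Q^\top\|_F^2\mid\mathcal F\big]\le d\sum_t\omega_t^2\|q_t\|^2\le\frac{C\delta^2}{C_0}.$$
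We may thus assume $\|\Xi\|\le1/2$ and $\|\Xi Q^\top\|_F\le\delta$.

**Step 3: the part of $\hat M$ outside the subspace.** Write $\hat M=U\hat W+U_\perp N$ and $H=\hat M-U\tilde W$. We have $\|\tilde W\|_*=\langle Q,\tilde W\rangle$ and
$$\sum_t\langle e_t,X_tH_t\rangle=\lambda\langle Q,\hat W-\tilde W\rangle+\lambda\langle\Xi,N\rangle.$$
Expand $\mathcal L_{\rm MTL}(\hat M)\le\mathcal L_{\rm MTL}(U\tilde W)$ and apply (5):
$$\frac1{2\lambda}\sum_t\|X_tH_t\|^2+\|N_2\|_*\le\langle\Xi,N\rangle\le\delta\|N_1\|_F+\tfrac12\|N_2\|_*.$$
In particular, $\|N_2\|_*\le2\delta\|N_1\|_F$. By (8), Lemma 4 with parameter $2\delta$ fails with probability at most $C/C_0$. Outside that event,
$$\frac m{20}\|N_1\|_F^2\le\sum_t\|X_tH_t\|^2\le2\lambda\delta\|N_1\|_F.$$
Since $\delta\le1$ and $N_1$ has rank at most $r$, we obtain
$$\|N\|_F\le C\beta\delta,\qquad\|N\|_*\le C\sqrt r\beta\delta,\qquad\sum_t\|X_tH_t\|^2\le Cm\beta^2\delta^2.\tag{9}$$

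**Step 4: the $r$-th singular value.** Let $S_t^+$ be the pseudoinverse of $S_t$. Then $\hat w_t-\tilde w_t=S_t^+(X_tH_t-Z_tN_t)$, with $N_t$ again column $t$ of $N$. For unit vectors $u,u'\in\mathbb R^r$, put $c_t=(q_t^\top u')(S_t^+)^\top u$. Then
$$u^\top(\hat W-\tilde W)Q^\top u'=\sum_t\langle c_t,X_tH_t\rangle-\big\langle[Z_t^\top c_t],N\big\rangle.$$
Here $\sum_t\|c_t\|^2\le\bar\kappa/m$ and $\max_t\|c_t\|^2\le\bar\kappa\tau^2/m$.

The matrix $[Z_t^\top c_t]$ is bilinear in $(u,u')$. Apply (F1) with $x=C\sqrt r$ on two $1/4$-nets, each of size at most $9^r$. Using $\tau^2d\le C/C_0$, we may assume $\|[Z_t^\top c_t]\|\le C\sqrt{\bar\kappa/m}$ for all $u,u'$. By (9) and (6),
$$\|(\hat W-\tilde W)Q^\top\|\le C\sqrt{\bar\kappa}\,\beta\delta\le C\beta\le\sigma_{\min}/12.$$
Since $\tilde WQ^\top=A$, the $r$-th singular value of $\hat M$ is at least $\sigma_{\min}/4$.

Finally, write $\hat M\hat V=\hat U\hat A$, where $\hat A$ and $\hat V$ hold the top $r$ singular values and right singular vectors. Then $U_\perp^\top\hat U=N\hat V\hat A^{-1}$. By (9), $\operatorname{dist}(\hat U,U)\le C\beta\delta/\sigma_{\min}$. ∎

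### B.6 Proof of Theorem 4

Condition on the task parameters. Write $M^*=UW^*$ and $Q=(W^*W^{*\top})^{-1/2}W^*$. Almost surely, for large $T$, we have $\sum_t\|q_t\|^2=r$ and $\tau=O(T^{-1/2})$.

Choose $\nu_t\in\mathbb R^m$ to minimize $\|Z_t^\top\nu\|$ subject to $S_t^\top\nu=q_t$, and put $\Xi=[Z_t^\top\nu_t]$. Then $\Xi_t$ is the residual of $Z_t^\top(S_t^+)^\top q_t$ after projection onto $Z_t^\top\ker S_t^\top$. Given $S_t$, this subspace has dimension $m-r$ and is independent of that vector. Also $\|(S_t^+)^\top q_t\|^2\sim\|q_t\|^2/\chi^2_{m-r+1}$.

Hence $\Xi_t=\|q_t\|\zeta_t$, where the $\zeta_t$ are i.i.d. and rotation invariant in $\mathbb R^{d-r}$, with
$$\|\zeta_t\|^2\sim\chi^2_{d-m}/\chi^2_{m-r+1}$$
for independent numerator and denominator. Define
$$\varrho=\frac{r\,\mathbb E\|\zeta_t\|^2}{d-r}=\frac{r(d-m)}{(d-r)(m-r-1)},$$
with $\varrho=\infty$ if $m\le r+1$. Rearranging shows that $m>m_*$ implies $\varrho<1$, and that $m<m_*$ implies $\varrho>1$.

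**Case I: $\varrho>1$.** If $M^*$ is a solution, some matrix $[X_t^\top\nu_t']$ is a subgradient of the trace norm at $M^*$. This forces $S_t^\top\nu_t'=q_t$ and $\|[Z_t^\top\nu_t']\|\le1$. By the choice of $\nu_t$, it follows that $\|\Xi\|_F^2\le d-r$. But the weak law for weighted sums, with truncation if $\varrho=\infty$, gives $\|\Xi\|_F^2\to\varrho(d-r)$ in probability.

**Case II: $\varrho<1$.** The same law gives $\Xi\Xi^\top\to\varrho I$ in probability. Moreover,
$$\mathbb E\|\Xi Q^\top\|_F^2=\mathbb E\|\zeta_1\|^2\sum_t\|q_t\|^4=O(1/T).$$
Let $\hat M=U\hat W+U_\perp N$ be any solution, and put $H=\hat M-M^*$. Since $X_tH_t=0$, pairing with the $\nu_t$ gives $\langle Q,\hat W-W^*\rangle=-\langle\Xi,N\rangle$. By (5) and $\|\hat M\|_*\le\|M^*\|_*$,
$$(1-\|\Xi\|)\|N_2\|_*\le\|\Xi Q^\top\|_F\|N_1\|_F.$$
With probability tending to one, every solution therefore satisfies $\|N_2\|_*\le T^{-1/4}\|N_1\|_F$. Lemma 4 with $\delta=T^{-1/4}$ fails with probability $O(T^{-1/4})$. Otherwise it gives $N_1=0$, hence $N=0$. Each $S_t$ is injective, so $\hat M=M^*$. ∎
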